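# ON THE SCOPE OF THE SIGN-FREE CONVERGENCE CONDITIONS FOR THE TWO-STEP MODULUS-BASED METHOD FOR HORIZONTAL LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Wu recently removed a sign condition from a convergence theorem of Zheng and Vong for the two-step modulus-based matrix splitting (TMMS) method. We determine which horizontal linear complementarity problems satisfy their hypotheses after the equations are multiplied by a nonsingular matrix. Every pair $(A,B)$ with the column W-property has exactly one positive diagonal matrix $\Omega_*$ for which $T_*=(A+B\Omega_*)^{-1}(B\Omega_*-A)$ has zero diagonal. The hypotheses can be reached if and only if the W-property holds and $\rho(|T_*|)<1$. In that case $\rho(|T_*|)^2$ is the best convergence factor that entrywise bounds on the two half-steps can give, over all parameter matrices and all splittings, and $\Omega_*$ is the limit of a globally convergent iteration. With the sign condition retained, one reaches exactly the problems for which $B^{-1}A$ is an $H_+$-matrix.

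**Keywords** Horizontal linear complementarity problem, TMMS method, parameter matrix, Cayley transform, convergence.

**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem $\mathrm{HLCP}(q,A,B)$ asks for $z,r\in\mathbb R^n$ with

$$Az-Br+q=0,\qquad z,r\ge0,\qquad z^Tr=0. \tag{1.1}$$

The case $B=I$ is the linear complementarity problem (LCP) [3].

The modulus-based matrix splitting (MMS) method of Bai [1] was carried over to (1.1) by Mezzadri and Galligani [10]. Its theory for $H_+$-matrices was refined in [16], and a preconditioned version appears in [9]. Zheng and Vong [17] introduced the two-step (TMMS) method. They proved convergence when the off-diagonal entries of $A$ dominate those of $B\Omega$ and agree with them in sign, where $\Omega$ is the diagonal parameter matrix of the method. Li and Wu [8] then showed that, for the accelerated overrelaxation splittings, the signs need not agree.

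These hypotheses depend on how the problem is written. For nonsingular $P$, the problems $\mathrm{HLCP}(Pq,PA,PB)$ and $\mathrm{HLCP}(q,A,B)$ have the same solutions, yet one may satisfy the hypotheses while the other does not. It is therefore natural to ask: *does removing the sign condition bring in new problems, or only new ways of writing old ones, and exactly which problems can now be reached?*

The answer requires minimizing the spectral radius of $|(A+B\Omega)^{-1}(B\Omega-A)|$ over all positive diagonal $\Omega$. For fixed $\Omega$, a radius below one is the well-known unique solvability condition of Rohn, Hooshyarbakhsh and Farhadsefat [13]; see also the survey [6]. The choice of $\Omega$ has been studied for the LCP with an $H_+$-matrix [4, 5]. In particular, the diagonal of $A$ is found in [4] to be best among the parameter matrices that are no smaller than it. To our knowledge, the unrestricted minimization has not been solved.

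In this paper we show that, whenever the radius can be made smaller than one, it is minimized by the unique $\Omega$ that annihilates the diagonal of the above matrix (Theorem 2.2). This characterizes the problems reached by the hypotheses of Li and Wu, and shows that entrywise bounds on the half-steps can reach no others (Theorem 2.3). The sign condition confines one to a strictly smaller class (Theorem 2.4). An iteration for the minimizing parameter is given in Theorem 2.5.

We close this section with notation and some known facts.

Absolute values and inequalities are entrywise, $\rho(\cdot)$ is the spectral radius, and $\mathcal D$ is the set of positive diagonal matrices $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$. We write $A=D_A-C_A$, where $D_A$ is the diagonal part of $A$, and $C_A=L_A+U_A$ with $L_A$ strictly lower and $U_A$ strictly upper triangular. The comparison matrix is $\langle A\rangle=|D_A|-|C_A|$. An $M$-matrix has nonpositive off-diagonal entries and a nonnegative inverse. We call $A$ an $H$-matrix if $\langle A\rangle$ is an $M$-matrix, and an $H_+$-matrix if also $D_A\in\mathcal D$.

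For $J\subseteq\{1,\dots,n\}$, let $R_J$ be the matrix whose $j$th column comes from $B$ if $j\in J$ and from $A$ otherwise. Let $\sigma_J$ be the vector with entries $1$ on $J$ and $-1$ elsewhere. The pair $(A,B)$ has the *column W-property* if the numbers $\det R_J$ are all positive or all negative.

**Lemma 1.1.** [2] *Let $K\ge0$ be a square matrix.*

1. *If $|X|\le K$, then $\rho(X)\le\rho(K)$.*
2. *There is a nonzero $w\ge0$ with $Kw=\rho(K)w$, and $w>0$ if $K$ is irreducible.*
3. *If $Kw\ge\mu w$ for a nonzero $w\ge0$, then $\rho(K)\ge\mu$.*
4. *If $Kd\le\mu d$ for some $d>0$, then $\rho(K)\le\mu$, strictly if $K$ is irreducible and $Kd\ne\mu d$. Such a $d$ exists for every $\mu>\rho(K)$.*

Consequently, $\rho(g(K))=g(\rho(K))$ for any power series $g$ with nonnegative coefficients and radius of convergence greater than $\rho(K)$.

**Lemma 1.2.** [2, 11] *$A$ is an $H$-matrix if and only if $\langle A\rangle d>0$ for some $d>0$. In that case $|A^{-1}|\le\langle A\rangle^{-1}$.*

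**Lemma 1.3.** [15] *Problem (1.1) has a unique solution for every $q$ if and only if $(A,B)$ has the column W-property.*

## 2. The TMMS method and its parameter matrix

We begin by recalling the method and its known convergence conditions.

**The TMMS method** [17]. Choose $\Omega\in\mathcal D$, $\gamma>0$ and splittings $A=M_{A_i}-N_{A_i}$, $B=M_{B_i}-N_{B_i}$ for $i=1,2$. Put $\mathcal M_i=M_{A_i}+M_{B_i}\Omega$, assumed nonsingular, and $\mathcal N_i=N_{A_i}+N_{B_i}\Omega$. With

$$\Phi_i(x)=\mathcal M_i^{-1}\big(\mathcal N_ix+(B\Omega-A)|x|-\gamma q\big), \tag{2.1}$$

iterate $x^{(k+1)}=\Phi_2(\Phi_1(x^{(k)}))$. The approximate solutions are

$$z^{(k)}=\gamma^{-1}(|x^{(k)}|+x^{(k)}),\qquad r^{(k)}=\gamma^{-1}\Omega(|x^{(k)}|-x^{(k)}).$$

The accelerated overrelaxation (TMAOR) version uses $M_{A_1}=(D_A-\beta L_A)/\alpha$ and $M_{A_2}=(D_A-\beta U_A)/\alpha$, and likewise for $B$. Its theory rests on the hypotheses

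$$A,\ B\text{ are }H_+\text{-matrices},\qquad \Omega\ge D_AD_B^{-1},\qquad |C_B|\Omega\le|C_A|, \tag{2.2}$$

the sign condition

$$a_{ij}b_{ij}\ge0\quad(i\ne j), \tag{2.3}$$

and the number $\eta(A,B,\Omega)=\rho[(D_A+D_B\Omega)^{-1}(D_B\Omega+|C_A|)]$.

**Theorem 2.1.** [8, 17] *Assume (2.2) and write $\eta=\eta(A,B,\Omega)$. The TMAOR method converges from every initial vector in each of the following cases:*

1. *(Zheng and Vong) (2.3) holds and $0<\beta\le\alpha<1/\eta$;*
2. *(Li and Wu) $\alpha>0$, $\beta\ge0$ and $\max\{\alpha,2\beta-\alpha\}\,\eta<\min\{1,\alpha\}$.*

The theorems of these papers for general splittings (see [8, Theorems 2.1 and 2.3]) allow a smaller $\Omega$ but keep the sign condition. Their hypotheses imply (2.3) and

$$D_A,D_B\in\mathcal D,\qquad |C_B|\Omega\le|C_A|,\qquad |C_A|d<\min\{D_A,D_B\Omega\}\,d\ \text{ for some } d>0. \tag{2.4}$$

To see this, take for $d$ the diagonal of their scaling matrix and use $\langle M_{A_i}\rangle-|N_{A_i}|\le\langle A\rangle$.

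We call $K_i\ge0$ a *majorant* of $\Phi_i$ if

$$|\Phi_i(x)-\Phi_i(y)|\le K_i|x-y|\qquad\text{for all }x,y\in\mathbb R^n .$$

This property does not depend on $q$. The convergence proofs in [8] construct majorants with $\rho(K_2K_1)<1$.

When $A+B\Omega$ is nonsingular, define

$$T(\Omega)=(t_{ij}(\Omega))=(A+B\Omega)^{-1}(B\Omega-A).$$

This matrix is unchanged when $(A,B)$ is replaced by $(PA,PB)$, and

$$2(A+B\Omega)^{-1}A=I-T(\Omega),\qquad 2(A+B\Omega)^{-1}B\Omega=I+T(\Omega). \tag{2.5}$$

We first single out one parameter matrix. The idea of obtaining a Cayley transform with zero diagonal from an extremal problem appears, for unitary matrices, in Kahan [7]. The convexity argument is the usual one for matrix scaling problems such as Sinkhorn's [14].

**Lemma 2.1.** *Let $(A,B)$ have the column W-property. Then $T(\Omega)$ exists and $|t_{ii}(\Omega)|<1$ for all $\Omega\in\mathcal D$ and all $i$. With $\omega_i=e^{s_i}$, the function*

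$$f(s)=\ln\frac{|\det(A+B\Omega)|}{\sqrt{\det\Omega}}$$

*is strictly convex, tends to infinity as $\|s\|\to\infty$, and satisfies $\partial f/\partial s_i=t_{ii}(\Omega)/2$. In particular, exactly one $\Omega_*\in\mathcal D$ makes the diagonal of $T(\Omega_*)$ zero.*

**Proof.** Expanding by columns gives $\det(A+B\Omega)=\sum_J\det R_J\prod_{j\in J}\omega_j$. All terms have the same sign, so the determinant is nonzero and

$$f(s)=\ln\sum_J|\det R_J|\exp(\sigma_J^Ts/2). \tag{2.6}$$

Hence $f(s)\ge\ln\min_J|\det R_J|+\|s\|_1/2$.

Normalize the terms in (2.6) to positive weights with sum one. The second derivative of $f$ in a direction $y\ne0$ is the variance of $\sigma_J^Ty/2$ under these weights, and is therefore positive. Also, $2\,\partial f/\partial s_i$ is the mean of $(\sigma_J)_i$, and so lies in $(-1,1)$. Finally, differentiating the determinant and using (2.5),

$$\frac{\partial f}{\partial s_i}=\big[(A+B\Omega)^{-1}B\Omega\big]_{ii}-\frac12=\frac{t_{ii}(\Omega)}2 .$$

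Thus $\Omega_*$ corresponds to the unique critical point of $f$. □

We call $\Omega_*$ the *balanced parameter matrix*, and write

$$T_*=T(\Omega_*),\qquad \rho_*=\rho(|T_*|).$$

Any two matrices $\Omega,\Omega'\in\mathcal D$ are related by $\Omega'=\Omega(I+\Delta)(I-\Delta)^{-1}$, where $\Delta$ is diagonal and $\|\Delta\|_\infty<1$. With $T=T(\Omega)$, (2.5) gives

$$\begin{aligned}(A+B\Omega)^{-1}(A+B\Omega')&=(I+T\Delta)(I-\Delta)^{-1},\\ (A+B\Omega)^{-1}(B\Omega'-A)&=(T+\Delta)(I-\Delta)^{-1}.\end{aligned}$$

Under the column W-property it follows that

$$T(\Omega')=(I-\Delta)\,\widehat T\,(I-\Delta)^{-1},\qquad \widehat T=(I+T\Delta)^{-1}(T+\Delta). \tag{2.7}$$

In particular, $T(\Omega')$ and $\widehat T$ have the same diagonal, and $\rho(|T(\Omega')|)=\rho(|\widehat T|)$.

The next lemma is the key step. As long as the radius is below one, removing a diagonal entry never increases it.

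**Lemma 2.2.** *Let $(A,B)$ have the column W-property and let $\rho(|T(\Omega)|)<1$. Fix $i$, put $c=t_{ii}(\Omega)$, and obtain $\Omega'$ from $\Omega$ by multiplying $\omega_i$ by $(1-c)/(1+c)$. Then*

$$t_{ii}(\Omega')=0,\qquad \rho(|T(\Omega')|)\le\rho(|T(\Omega)|).$$

*The inequality is strict if $c\neq0$, $n\ge2$ and $B^{-1}A$ is irreducible. The equality $t_{ii}(\Omega')=0$ holds without the assumption on $\rho(|T(\Omega)|)$.*

**Proof.** We may take $i=1$. Then $\Delta=\operatorname{diag}(-c,0,\dots,0)$ in (2.7), and block multiplication gives

$$T=\begin{pmatrix}c&u^T\\ v&H\end{pmatrix},\qquad \widehat T=\begin{pmatrix}0&\dfrac{u^T}{1-c^2}\\[2mm] v&H+\dfrac{c\,vu^T}{1-c^2}\end{pmatrix}.$$

This proves $t_{11}(\Omega')=0$.

Let $\rho(|T|)<\mu<1$, so that $\mu>|c|$. By Lemma 1.1 there is a positive vector $(1,d^T)^T$ with

$$|u|^Td\le\mu-|c|,\qquad |v|+|H|d\le\mu d. \tag{2.8}$$

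Set $\xi=\dfrac{\mu-|c|}{\mu(1-c^2)}>0$. Then

$$\frac{|u|^Td}{1-c^2}\le\mu\xi,\qquad \xi(1+\mu|c|)=1-\frac{|c|(1-\mu^2)}{\mu(1-c^2)}\le1. \tag{2.9}$$

From (2.8) and (2.9),

$$|\widehat T|\begin{pmatrix}\xi\\ d\end{pmatrix}\le\begin{pmatrix}\mu\xi\\ \xi(1+\mu|c|)|v|+|H|d\end{pmatrix}\le\mu\begin{pmatrix}\xi\\ d\end{pmatrix}. \tag{2.10}$$

Thus $\rho(|\widehat T|)\le\mu$. Letting $\mu$ decrease to $\rho(|T|)$ proves the inequality.

Now suppose that $c\ne0$, $n\ge2$ and $B^{-1}A$ is irreducible. Since $T(\Omega)=2(B^{-1}A+\Omega)^{-1}\Omega-I$ for every $\Omega$, both $T$ and $\widehat T$ are irreducible. In particular $u,v\ne0$. Using the positive eigenvector of $|T|$, we may take $\mu=\rho(|T|)$ in (2.8), and still $\mu>|c|$. The last inequality in (2.9) is strict, so (2.10) is strict in some component. Lemma 1.1(4) gives $\rho(|\widehat T|)<\mu$. □

**Theorem 2.2.** *Let $(A,B)$ have the column W-property. Then*

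$$\inf_{\Omega\in\mathcal D}\rho(|T(\Omega)|)=\min\{1,\rho_*\}.$$

*If $\rho_*<1$, the infimum is attained at $\Omega_*$. If in addition $n\ge2$ and $B^{-1}A$ is irreducible, it is attained nowhere else.*

**Proof.** Suppose that $\rho(|T(\Omega)|)=\mu<1$ for some $\Omega$. The set

$$\mathcal S=\{s\in\mathbb R^n:\ \rho(|T(\operatorname{diag}(e^{s_1},\dots,e^{s_n}))|)\le\mu\}$$

is nonempty and closed. By Lemma 2.1, $f$ attains its minimum over $\mathcal S$ at some point $s$.

Assume that $\partial f/\partial s_i\ne0$ at $s$ for some $i$. Lemma 2.2 supplies $s'\in\mathcal S$ that differs from $s$ only in coordinate $i$ and at which $\partial f/\partial s_i=0$. Strict convexity along this coordinate gives $f(s')<f(s)$, a contradiction. Hence $s$ is the critical point of $f$, and $\rho_*\le\mu$.

This shows that $\rho(|T(\Omega)|)\ge\min\{1,\rho_*\}$ for all $\Omega$. The value $\rho_*$ occurs at $\Omega_*$. The value $1$ is approached because $B$ is nonsingular, so that $T(\omega I)\to I$ as $\omega\to\infty$.

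Finally, if $\Omega\ne\Omega_*$, then $T(\Omega)$ has a nonzero diagonal entry. Under the last assumptions of the theorem, the strict part of Lemma 2.2 shows that $\Omega$ is not a minimizer. □

We can now identify the problems that the hypotheses (2.2) reach.

**Theorem 2.3.** *For $A,B\in\mathbb R^{n\times n}$, the following statements are equivalent.*

*(a) There are a nonsingular $P$ and $\Omega\in\mathcal D$ such that $(PA,PB,\Omega)$ satisfies (2.2).*

*(b) For some $\Omega\in\mathcal D$ and some splittings, the half-steps (2.1) have majorants with $\rho(K_2K_1)<1$.*

*(c) The pair $(A,B)$ has the column W-property and $\rho_*<1$.*

*When they hold, the minima over all choices in (a) and in (b) are*

$$\min\eta(PA,PB,\Omega)=\frac{1+\rho_*}{2},\qquad \min\rho(K_2K_1)=\rho_*^2. \tag{2.11}$$

*The first is attained at $\Omega=\Omega_*$, $P=2(A+B\Omega_*)^{-1}$, and the second at $\Omega=\Omega_*$, $\mathcal N_1=\mathcal N_2=0$.*

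**Proof.** *(b) implies (c).* Put $X_i=\mathcal M_i^{-1}\mathcal N_i$ and $Z_i=\mathcal M_i^{-1}(B\Omega-A)$. In the definition of a majorant, take $y=0$ and let $x$ be plus or minus a coordinate vector. This gives $|Z_i\pm X_i|\le K_i$, that is,

$$|X_i|+|Z_i|\le K_i .$$

Conversely, $|X_i|+|Z_i|$ is itself a majorant.

If $(A+B\Omega)y=0$, then $X_iy=y$ and so $|y|\le K_2K_1|y|$. Since $\rho(K_2K_1)<1$, this forces $y=0$. Hence $T=T(\Omega)$ exists, and $Z_i=(I-X_i)T$.

Let $\mu=\rho(|T|)$ and $|T|w=\mu w$ with $0\ne w\ge0$. From $T=X_iT+Z_i$ we get

$$\mu w\le\mu|X_i|w+|Z_i|w\le\max\{1,\mu\}K_iw .$$

(This is the argument behind the optimality of midpoint preconditioning in interval analysis; cf. [11].) Thus $K_iw\ge\min\{1,\mu\}w$ for both $i$, with the same $w$. By Lemma 1.1(3), $\rho(K_2K_1)\ge\min\{1,\mu\}^2$, and in particular $\mu<1$.

By (2.5), the matrix $2(A+B\Omega)^{-1}R_J$ equals $I+T\operatorname{diag}(\sigma_J)$ up to a positive scaling of columns. Its determinant is positive because $\rho(T\operatorname{diag}(\sigma_J))\le\mu<1$. So the column W-property holds, and Theorem 2.2 yields

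$$\rho_*^2\le\mu^2\le\rho(K_2K_1)<1. \tag{2.12}$$

*(a) implies (b).* Splittings of $PA$ and $PB$, multiplied by $P^{-1}$, are splittings of $A$ and $B$ with the same half-steps. We may therefore assume $P=I$.

Take $\mathcal M_1=\mathcal M_2=G=D_A+D_B\Omega$. As observed in [8], (2.2) gives $|C_A+C_B\Omega|+|C_A-C_B\Omega|=2|C_A|$. Both half-steps then have the majorant

$$K=|X_i|+|Z_i|=G^{-1}(D_B\Omega-D_A+2|C_A|)=I-2G^{-1}\langle A\rangle .$$

If $d>0$ and $\langle A\rangle d>0$, then $Kd<d$. Hence $\rho(K)<1$, which proves (b). Moreover, $G^{-1}(D_B\Omega+|C_A|)=(I+K)/2$, so (2.12) gives

$$\eta(A,B,\Omega)=\frac{1+\rho(K)}2\ge\frac{1+\rho_*}2. \tag{2.13}$$

*(c) implies (a).* For $P=2(A+B\Omega_*)^{-1}$, (2.5) becomes

$$PA=I-T_*,\qquad PB=(I+T_*)\Omega_*^{-1}. \tag{2.14}$$

Since $T_*$ has zero diagonal and $\rho_*<1$, both matrices are $H_+$-matrices. Furthermore,

$$D_{PA}D_{PB}^{-1}=\Omega_*,\qquad C_{PA}=T_*,\qquad C_{PB}\Omega_*=-T_* .$$

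Thus (2.2) holds, with $\eta=\rho((I+|T_*|)/2)=(1+\rho_*)/2$.

Finally, for $\Omega=\Omega_*$ and $\mathcal N_i=0$, both half-steps have the majorant $|T_*|$. Together with (2.12) and (2.13), this proves (2.11). □

Theorem 2.3 shows that the hypotheses of Li and Wu are complete up to left multiplication. Any problem whose convergence can be proved by majorants, with any splittings, can be rewritten to satisfy (2.2). Among all such rewritings, (2.14) gives the largest parameter region in Theorem 2.1(2).

In (2.14), corresponding nonzero off-diagonal entries always have *opposite* signs, which is just what (2.3) forbids. The next result measures what is lost by imposing (2.3). Below, $\Pi$ is the cyclic permutation matrix, $(\Pi x)_i=x_{i+1}$ with indices modulo $n$.

**Theorem 2.4.**

1. *There are a nonsingular $P$ and $\Omega\in\mathcal D$ such that $(PA,PB,\Omega)$ satisfies both (2.2) and (2.3) if and only if $B$ is nonsingular and $B^{-1}A$ is an $H_+$-matrix.*
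2. *This is the case whenever $(A,B)$ has the column W-property and $\rho_*<1/3$. No larger constant works for all $n$.*
3. *Let $n=3$, $A=I-\tau\Pi$ and $B=I+\tau\Pi$, where $(\sqrt5-1)/2\le\tau<1$. Then $(A,B,I)$ satisfies (2.2), but no triple $(PA,PB,\Omega)$ satisfies both (2.3) and (2.4).*

**Proof.** We use twice the following observation. If $\rho(|F|)<1$ and $\Omega\in\mathcal D$, then $\Omega(I-F)$ is an $H_+$-matrix. Indeed, its diagonal is positive and $\langle I-F\rangle\ge I-|F|$, so Lemmas 1.1(4) and 1.2 apply.

(1) If $W=B^{-1}A$ is an $H_+$-matrix, take $P=B^{-1}$ and $\Omega=D_W$.

For the converse we may assume $P=I$, since $B^{-1}A$ does not depend on $P$. Conditions (2.2) and (2.3) give $|B\Omega-A|=\langle B\rangle\Omega-\langle A\rangle$. Put $F=(B\Omega)^{-1}(B\Omega-A)$ and choose $d>0$ with $\langle A\rangle d>0$. By Lemma 1.2,

$$|F|d\le d-(\langle B\rangle\Omega)^{-1}\langle A\rangle d<d .$$

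Hence $B^{-1}A=\Omega(I-F)$ is an $H_+$-matrix.

(2) By (2.14), $B^{-1}A=\Omega_*(I-F)$ with $F=2(I+T_*)^{-1}T_*$. The Neumann series gives $\rho(|F|)\le2\rho_*/(1-\rho_*)<1$.

For sharpness, take $A=I-\tau\Pi$ and $B=I+\tau\Pi$ with $0<\tau<1$ and $n\ge2$. This pair satisfies (2.2) with $\Omega=I$, and $T(I)=\tau\Pi$, so $\rho_*=\tau$. Also,

$$\big(1-(-\tau)^n\big)B^{-1}A=\big(1+(-\tau)^n\big)I+2\sum_{k=1}^{n-1}(-\tau\Pi)^k .$$

This circulant is an $H_+$-matrix exactly when $2(\tau+\dots+\tau^{n-1})<1+(-\tau)^n$. For $\tau>1/3$ the inequality fails when $n$ is large.

(3) The first assertion is immediate. For the second, we show that (2.3) and (2.4) force the following property, which is of the kind used for pivoting methods in [12]:

$$\text{there is a vector } p \text{ such that every system } R_Jx=p \text{ has a solution } x>0. \tag{2.15}$$

Assume (2.3) and (2.4), and put $h=\min\{D_A,D_B\Omega\}d$ and $p=(h-C_Ad)/2$. Let $R$ be formed like $R_J$, but from $A$ and $B\Omega$. For $0\le x\le d$, each product $(C_R)_{ij}x_j$ lies between $0$ and $(C_A)_{ij}d_j$. Therefore

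$$\big|C_Rx-\tfrac12C_Ad\big|\le\tfrac12|C_A|d<\tfrac12h,$$

and so $0<p+C_Rx<h\le D_Rd$. The map $x\mapsto D_R^{-1}(p+C_Rx)$ sends the box $0\le x\le d$ into its interior. By Brouwer's theorem it has a fixed point, which is a positive solution of $Rx=p$. Rescaling columns gives (2.15).

Property (2.15) is unaffected by left multiplication, so it suffices to show that the given pair lacks it. For this pair, the systems $R_Jx=p$ read $x_i=p_i+\varepsilon_i\tau x_{i+1}$, where the signs $\varepsilon_i=\pm1$ are arbitrary. Elimination gives

$$(1-\varepsilon_1\varepsilon_2\varepsilon_3\tau^3)\,x_i=p_i+\varepsilon_i\tau p_{i+1}+\varepsilon_i\varepsilon_{i+1}\tau^2p_{i+2}.$$

Positivity for all signs requires $p_i>\tau|p_{i+1}|+\tau^2|p_{i+2}|$ for $i=1,2,3$. Summing yields $\tau+\tau^2<1$, contrary to the choice of $\tau$. □

So with the sign condition, the problems in Theorem 2.1 are LCPs with $H_+$-matrices written in another form. Without it, the theorem covers problems that no left multiplication brings under Theorem 2.1(1) or under [8, Theorems 2.1 and 2.3].

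**Remark 2.1.** The number $\rho_*$ is unchanged by positive column scalings of $A$ and $B$, which change $T_*$ only by a diagonal similarity. It is also unchanged by exchanging the $j$th columns of $A$ and $B$, since for the pair $(I-T_*,I+T_*)$ this reverses the sign of one column of $T_*$. The class in Theorem 2.3 is therefore closed under principal pivoting.

For $n=2$ the class contains every pair with the column W-property, that is, by Lemma 1.3, every pair for which (1.1) is always uniquely solvable. Indeed, the W-property makes the two determinants $1\pm(T_*)_{12}(T_*)_{21}$ positive, whence $\rho_*<1$.

It remains to find $\Omega_*$. We apply the correction of Lemma 2.2 to all coordinates at once:

$$\Omega_{k+1}=\Omega_k\,\big(I-D_{T(\Omega_k)}\big)\big(I+D_{T(\Omega_k)}\big)^{-1},\qquad k=0,1,\dots \tag{2.16}$$

**Theorem 2.5.** *Let $(A,B)$ have the column W-property with $\rho_*<1$, and let $\Omega_0\in\mathcal D$ be arbitrary. Then (2.16) stays in $\mathcal D$. The errors $\theta_k=\|(\Omega_k-\Omega_*)(\Omega_k+\Omega_*)^{-1}\|_\infty<1$ satisfy*

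$$\theta_{k+1}\le\rho_*^2\,\theta_k,\qquad \rho_*\le\rho(|T(\Omega_k)|)\le\frac{\rho_*+\theta_k}{1-\rho_*\theta_k}. \tag{2.17}$$

*In particular, $\Omega_k\to\Omega_*$, and $\rho(|T(\Omega_k)|)<1$ for every*

$$k>\frac1{2(1-\rho_*)}\ln\frac2{1-\rho_*}. \tag{2.18}$$

**Proof.** The iterates lie in $\mathcal D$ by Lemma 2.1. Put $\Delta_k=(\Omega_k-\Omega_*)(\Omega_k+\Omega_*)^{-1}$, so that $\Omega_k=\Omega_*(I+\Delta_k)(I-\Delta_k)^{-1}$. We estimate the first diagonal entry $\delta$ of $\Delta_{k+1}$; the others are treated in the same way. Write

$$T_*=\begin{pmatrix}0&u^T\\ v&H\end{pmatrix},\qquad \Delta=\begin{pmatrix}\delta&0\\0&E\end{pmatrix},$$

where $E$ is the trailing block of $\Delta_k$. This $\Delta$ describes the parameter matrix obtained from $\Omega_k$ by updating only its first entry. By the last assertion of Lemma 2.2 and by (2.7), the first column of $(I+T_*\Delta)^{-1}(T_*+\Delta)$ has the form $(0,y^T)^T$. Hence

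$$\delta=u^TEy,\qquad y+HEy=v .$$

Let $\rho_*<\mu<1$, and choose $d>0$ with $|u|^Td\le\mu$ and $|v|+|H|d\le\mu d$, as in (2.8). Since $|E|\le I$ and $\mu<1$,

$$(I-|H|)|y|\le|v|\le(\mu I-|H|)d\le\mu(I-|H|)d .$$

As $(I-|H|)^{-1}\ge0$, we obtain $|y|\le\mu d$. Thus $|\delta|\le\theta_k|u|^T|y|\le\mu^2\theta_k$. Letting $\mu$ decrease to $\rho_*$ proves the first inequality in (2.17).

Next, the Neumann series gives

$$|(I+T_*\Delta_k)^{-1}(T_*+\Delta_k)|\le(I-\theta_k|T_*|)^{-1}(|T_*|+\theta_kI).$$

The matrix on the right has spectral radius $(\rho_*+\theta_k)/(1-\rho_*\theta_k)$. With (2.7) and Theorem 2.2, this completes (2.17).

The upper bound is less than one when $\theta_k<(1-\rho_*)/(1+\rho_*)$. This holds under (2.18), because then $\theta_k\le\rho_*^{2k}\le e^{-2k(1-\rho_*)}<(1-\rho_*)/2$. □

**Remark 2.2.** A step of (2.16) costs $O(n^3)$ operations, and the bound (2.18) depends neither on $n$ nor on $\Omega_0$. The column W-property need not be checked in advance. Any iterate with $\rho(|T(\Omega_k)|)<1$ verifies statement (b) of Theorem 2.3, and hence all three statements.

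Finally, we compare $\Omega_*$ with the customary choice for the LCP, namely the diagonal of the system matrix.

**Corollary 2.1.** *Let $B$ be nonsingular, let $W=B^{-1}A$ be an $H_+$-matrix, and put $\nu=\rho(D_W^{-1}|C_W|)$. Then*

1. *$\rho_*\le\rho(|T(D_W)|)\le\nu/(2-\nu)$;*
2. *if $W$ is an $M$-matrix, then $\Omega_*\le D_W$ and $\rho_*\ge\nu/(1+\sqrt{1-\nu^2})$, and this lower bound is attained for $n=2$;*
3. *if $W$ is an irreducible $M$-matrix and $n\ge2$, then $\rho_*<\rho(|T(D_W)|)$.*

**Proof.** By Theorems 2.3 and 2.4(1), the column W-property holds and $\rho_*<1$. With $Q=D_W^{-1}C_W$ we have $T(D_W)=\sum_{k\ge1}(Q/2)^k$, so (1) follows from Theorem 2.2. In case (3) this series has a positive diagonal. Thus $D_W\ne\Omega_*$, and the uniqueness in Theorem 2.2 applies.

For (2), note that $T_*=2(W+\Omega_*)^{-1}\Omega_*-I$ and $(W+\Omega_*)^{-1}\ge(D_W+\Omega_*)^{-1}$. Since $T_*$ has zero diagonal, it follows that $T_*\ge0$ and $\Omega_*\le D_W$.

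Put $V=\Omega_*^{-1}W=I+2\sum_{k\ge1}(-T_*)^k$. Dropping the odd powers and using $(T_*^k)_{ii}\le\rho_*^k$ gives

$$D_V\le\frac{1+\rho_*^2}{1-\rho_*^2}\,I .$$

Also, $V^{-1}=I+2\sum_{k\ge1}T_*^k$ is nonnegative, with spectral radius $(1+\rho_*)/(1-\rho_*)$. Since $Q\ge0$ and $(I-Q)^{-1}=V^{-1}D_V$,

$$\frac1{1-\nu}\le\frac{1+\rho_*^2}{(1-\rho_*)^2}.$$

This says that $\nu\le2\rho_*/(1+\rho_*^2)$, which is the stated lower bound. Equality holds for $W=\begin{pmatrix}1&-\nu\\-\nu&1\end{pmatrix}$, where direct calculation gives $\Omega_*=\sqrt{1-\nu^2}\,I$. □

**Remark 2.3.** The proof of Theorem 2.3 applies to any number $m$ of sub-steps with a common $\Omega$, with $\rho_*^m$ in place of $\rho_*^2$. It therefore covers the MMS method of [10] as well.

Two limitations should be kept in mind. First, the optimal $P$ is in general dense, so (2.11) is a benchmark for sparse splittings and makes no claim about cost. Second, the optimality concerns entrywise bounds, and the iteration may converge when $\rho_*\ge1$. For example, let $n=3$, $T=\tau(\Pi-\Pi^T)$, $A=I-T$ and $B=I+T$, with $1/2\le\tau<1/\sqrt3$. Since $\|T\|_2=\sqrt3\,\tau<1$, the column W-property holds, and the iteration with $\Omega=I$ and $\mathcal N_i=0$ is a Euclidean contraction. Yet $\rho_*=2\tau\ge1$, so no left multiplication brings this problem under (2.2).
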